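\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\enn}{\mathbb{N}}
\newcommand{\Js}{J^{\rm s}}
\newcommand{\Ja}{J^{\rm a}}
\newcommand{\poa}{\ensuremath{{\rm PoA}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE \bf
One Lemma Suffices to Compare Selfishness and Altruism in a Global Pandemic Game
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People who choose where to live during an epidemic must weigh the risk of infection against the cost of isolation.
Brown, Collins, Hill, Barboza, and Hines modeled this choice as a nonatomic game, and showed that its stable equilibria have a finite price of anarchy for selfish individuals and an infinite one for altruists.
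We derive both results, for any initial infected fraction strictly between $0$ and $1$, from one short lemma on the final size of an SIR epidemic.
The main observation is that the marginal number of infections caused by an added resident is always less than $2$.
First, this bounds the selfish price of anarchy by $\max\{1,2/C\}$, where $C$ is the isolation cost, whatever the reproduction number $R_0$.
Our bound implies the original bound $3/C+R_0$ whenever that quantity is at least $1$; otherwise the original bound is false.
Second, the same lemma yields stable altruistic equilibria of arbitrarily high cost.
\end{abstract}

\section{Introduction}

An epidemic changes how people behave, and their behavior in turn changes the epidemic.
Models of this feedback are often hard to analyze because even the eventual number of infections is given only implicitly.
It is therefore useful to know how much information about the disease is needed to judge the quality of a society's response.

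This paper considers the pandemic location game of Brown, Collins, Hill, Barboza, and Hines~\cite{Brown2021}, in which a continuum of individuals choose among identical locations.
Two effects compete:
\begin{enumerate}
\item Each resident's risk of infection grows with the density of her location;
\item Her cost of isolation, scaled by a constant $C$, falls with that density.
\end{enumerate}
The main results of~\cite{Brown2021} concern the price of anarchy~\cite{Papadimitriou2001} of stable equilibria.
They state that it is at most $3/C+R_0$ for a selfish population, and infinite for a population that is altruistic in the sense of~\cite{Chen2014}.
Later work has studied when altruism is harmful in two-strategy population games~\cite{Hill2024} and has bounded the price of anarchy in other contagion games~\cite{Zhang2025}, but we know of no other proof of these two results.

The original argument differentiates the final size equation implicitly, twice.
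For selfish individuals, it then reduces to equal densities, separates the densities above and below $1/R_0$, and in the latter case combines a bound on the growth of infection risk with a lower bound on equilibrium density.
Our proof needs none of these steps.
We write density as an explicit series in the infection risk, and read off from its coefficients that a location's marginal cost is less than $2$.
Stability says that average cost is increasing, so average cost is less than $2$ as well.
The resulting bound is free of $R_0$, and it repairs the original one for large $C$ and small $R_0$.

Several of our ingredients are familiar.
Inverting the final size equation is a standard device, used for instance in~\cite{Nguyen2023} to bound epidemic overshoot.
The constant $2$ goes back to Kermack and McKendrick~\cite{Kermack1927}, who found that just above the threshold density, the size of an epidemic is about twice the excess density.
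That a rising average cost lies below marginal cost is textbook economics.
Finally, our altruistic equilibria are those of~\cite{Brown2021}; on that side, we simplify only the calculus which shows them to be stable.

\section{Model}

We recall the model of~\cite{Brown2021}.
All numbered references to that paper, and our comments on it, concern its arXiv version.

\subsection{Epidemic at a Single Location}

A location of density $y>0$ undergoes the SIR epidemic
\begin{equation*}
\dot S=-\beta SI,\qquad \dot I=\beta SI-\gamma I,
\end{equation*}
with $S(0)=(1-\eta)y$ and $I(0)=\eta y$.
Here $\eta\in(0,1)$ is the initial infected fraction, and $R_0:=\beta/\gamma>0$ is the basic reproduction number.
Let $R(y)\in[0,y]$ be the mass of residents who are ever infected, with $R(0)=0$, and let $p(y):=R(y)/y$ be a resident's risk of infection.
The classical final size equation~\cite{Kermack1927,Pakes2014} reads
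\begin{equation}\label{eq:final}
1-p(y)=(1-\eta)\exp(-R_0R(y)).
\end{equation}
In particular, $0<p(y)<1$.

\subsection{Location Game}

An \emph{allocation} is a measurable map from the individuals $[0,1]$ to the locations $\enn$.
We denote it by its densities $x=(x_i)_{i\in\enn}$, where $x_i$ is the measure of the individuals at $i$, and we write $N(x)$ for the set of locations used by at least one individual.
Given $C>0$, a selfish individual at a location of density $y$ pays
\begin{equation}
\Js(y):=\frac{C}{y}+p(y),\qquad \Js(0):=\infty.
\end{equation}
The social cost is
\begin{equation}\label{eq:J}
J(x):=C|N(x)|+\sum_{i\in N(x)}R(x_i),
\end{equation}
which equals $\sum_{i\in N(x)}x_i\Js(x_i)$ when all used locations have positive density.
An altruist pays the marginal social cost: $\Ja(x_i):=R'(x_i)$ at a used location $i$, and $C+R'(0)$ at an unused one.

\begin{definition}
For type $z\in\{{\rm s},{\rm a}\}$, an allocation $x$ is an \emph{evolutionarily stable state} (ESS) if:
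\begin{enumerate}
\item No used location costs more than any other location, used or unused.\footnote{This is the requirement of~\cite{Brown2021} that no individual gain by moving. The formula displayed there omits used locations of density zero. These must be excluded from selfish equilibria, as they are here, since otherwise one could add any number of them at a cost of $C$ each. The equilibria we construct have no such locations.}
\item If $|N(x)|>1$, then $(J^z)'(x_i)>0$ whenever $x_i>0$.
\end{enumerate}
\end{definition}

We call $G=(R_0,\eta,C)$ a \emph{pandemic location game}, and let $J^*(G):=\inf_xJ(x)$.
The \emph{price of anarchy} $\poa(G)$ is the supremum of $J(x)/J^*(G)$ over selfish ESS, and $\poa(G^{\rm a})$ is the same supremum over altruistic ESS.
Every allocation uses at least one location, and using exactly one costs $C+R(1)$, so
\begin{equation}\label{eq:opt}
C\leq J^*(G)\leq C+R(1)\leq C+1.
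\end{equation}

\section{Our Contributions}

For every pandemic location game with $\eta\in(0,1)$, Theorem~\ref{thm:selfish} shows that
\begin{equation*}
\poa(G)\leq\max\left\{1,\frac{2}{C}\right\},
\end{equation*}
and Theorem~\ref{thm:alt} shows that
\begin{equation*}
\poa(G^{\rm a})=\infty.
\end{equation*}
We begin with the lemma that supplies everything these theorems need about the disease.

\subsection{A Lemma on Marginal Infections}

\begin{lemma}\label{lem:main}
For $\eta\in(0,1)$, the function $R$ is smooth on $[0,\infty)$, with $R'<2$ everywhere and $R''(0)>0$.
\end{lemma}
\vspace{2mm}

\begin{proof}
Let $b:=-\ln(1-\eta)>0$.
Taking logarithms in~\eqref{eq:final} gives
\begin{equation}\label{eq:log}
R_0R=-b-\ln(1-p).
\end{equation}
Since $R=yp$, dividing by $p$ gives $R_0y=h(p)$, where
\begin{equation*}
h(u):=-\frac{b}{u}+1+\frac{u}{2}+\frac{u^2}{3}+\cdots,\qquad 0<u<1.
\end{equation*}
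This function runs from $-\infty$ to $\infty$, and
\begin{equation}\label{eq:hprime}
h'(u)=\frac{b}{u^2}+\frac12+\frac23u+\frac34u^2+\cdots>\frac{1}{2(1-u)},
\end{equation}
because every coefficient of the power series is at least $1/2$.
Hence $p(y)=h^{-1}(R_0y)$ is smooth, also at $y=0$, with $p'=R_0/h'(p)>0$.
Thus $R=yp$ is smooth and $R''(0)=2p'(0)>0$.
Finally,~\eqref{eq:log} and~\eqref{eq:hprime} give
\begin{equation}\label{eq:Rprime}
R'=\frac{1}{(1-p)h'(p)}<2.
\end{equation}
\end{proof}

\subsection{Consequences for Equilibria}

Each of the lemma's two inequalities governs one type of individual.
The first limits what a selfish population can pay.

\begin{proposition}\label{prop:selfish}
Every selfish ESS $x$ is either socially optimal or satisfies $J(x)<2$.
\end{proposition}
\vspace{2mm}

\begin{proof}
Suppose that $|N(x)|>1$.
Every used location $i$ has $x_i>0$, since otherwise its residents would pay an infinite cost and gain by moving.
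Differentiating the identity $y\Js(y)=C+R(y)$, we obtain from stability and Lemma~\ref{lem:main} that
\begin{equation*}
\Js(x_i)<\Js(x_i)+x_i(\Js)'(x_i)=R'(x_i)<2.
\end{equation*}
Averaging over the population gives $J(x)<2$.

Suppose instead that $|N(x)|=1$ and $x$ is not optimal.
A cheaper allocation must use at least two locations, so $2C<J(x)\leq C+1$.
Thus $C<1$, and again $J(x)<2$.
\end{proof}

The second inequality lets altruists spread out as thinly as they like, as in~\cite[Prop.~3.3]{Brown2021}.

\begin{proposition}\label{prop:alt}
For $\eta\in(0,1)$ and all sufficiently large $n$, dividing the population equally among $n$ locations gives an altruistic ESS.
\end{proposition}
\vspace{2mm}

\begin{proof}
All used locations have the same cost $R'(1/n)$.
By Lemma~\ref{lem:main} and continuity, for large $n$ we have $R'(1/n)<C+R'(0)$ and $R''(1/n)>0$.
These give the two conditions for an ESS.
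\end{proof}

\subsection{The Price of Anarchy}

The main theorems now follow by comparison with~\eqref{eq:opt}.

\begin{theorem}\label{thm:selfish}
Every pandemic location game satisfies
\begin{equation}
\poa(G)\leq\max\left\{1,\frac{2}{C}\right\}.
\end{equation}
In particular, $\poa(G)\leq 3/C+R_0$ whenever $3/C+R_0\geq1$.
\end{theorem}
\vspace{2mm}

\begin{proof}
Since $J^*(G)\geq C$, Proposition~\ref{prop:selfish} shows that at each selfish ESS, the ratio $J(x)/J^*(G)$ either equals $1$ or is less than $2/C$.
\end{proof}

\begin{theorem}\label{thm:alt}
Every pandemic location game with $\eta\in(0,1)$ satisfies
\begin{equation}
\poa(G^{\rm a})=\infty.
\end{equation}
\end{theorem}
\vspace{2mm}

\begin{proof}
The ESS of Proposition~\ref{prop:alt} costs at least $nC$, so $\poa(G^{\rm a})\geq nC/(C+1)$ for all large $n$.
\end{proof}

The proofs are now complete.
We close with three remarks on how these statements relate to those of~\cite{Brown2021}.

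First, the bound $3/C+R_0$ is stated in~\cite[Thm.~3.6]{Brown2021} without restriction, but it cannot hold when it is less than $1$, as for $C=6$ and $R_0=1/4$.
Indeed, placing everyone at one location is always a selfish ESS, so $\poa(G)\geq1$.
(The proof of~\cite[Lemma~3.5]{Brown2021} applies the stability condition to this allocation, which the definition exempts.)
Theorem~\ref{thm:selfish} therefore gives the original bound in every instance in which it is true, and shows that $\poa(G)=1$ in all others.

Second, the epidemic model of~\cite{Brown2021} assumes $\eta<1$, but its definition of a game also admits $\eta=1$.
In that case $R(y)=y$, so $R'<2$ and our proof of Theorem~\ref{thm:selfish} is unchanged.
However, $R''\equiv0$, so every altruistic ESS uses one location and is optimal.
Thus $\eta<1$ is necessary in Theorem~\ref{thm:alt}.

Third, the same series recovers the further observation of~\cite{Brown2021} that, for $\eta\in(0,1)$ and up to relabeling, all but finitely many altruistic ESS are worse than every selfish ESS.
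By~\eqref{eq:Rprime}, $R'=1/w(p)$, where
\begin{equation*}
w(u):=(1-u)h'(u)=\frac{b(1-u)}{u^2}+\sum_{k\geq0}\frac{u^k}{(k+1)(k+2)}
\end{equation*}
is convex on $(0,1)$.
Since $p'>0$, the set on which $R''>0$ is therefore an interval.
It contains $0$, and $R'$ is injective on it.
So every altruistic ESS divides the population equally among some number $n$ of locations, and costs at least $nC$.
By Proposition~\ref{prop:selfish}, no selfish ESS costs more than $\max\{2,C+1\}$.

\section{Conclusion}

In the pandemic location game, the contrast between selfishness and altruism rests on two properties of the final size curve: its slope is less than $2$, and, unless everyone starts out infected, it is strictly convex near zero.
Both can be read from a single series.
Since our equilibrium arguments use nothing else about the disease beyond smoothness and $0\leq R(y)\leq y$, they apply to any epidemic model with these properties.

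\end{document}
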